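\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\tor}{\mathfrak{t}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Spectral criteria for control sets of linear control systems on a class of solvable Lie groups of arbitrary dimension}
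\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear control systems with bounded controls on connected solvable Lie groups. We assume the Lie algebra rank condition, and that the derivation of the drift is invertible on the derived algebra of the nilradical modulo the maximal central torus. The second assumption is automatic when the nilradical is abelian. To a one-input system on a nonnilpotent group we attach an integer $\nu$, which counts the eigenvalues of an explicit matrix in a vertical strip. If $\nu\le1$, there is exactly one control set with nonempty interior. If $\nu\ge2$, there is a continuum of control sets, all with empty interior. When the nilradical is abelian modulo the torus, we also characterize the controllability of these one-input systems through the joint eigenvalues of two commuting matrices. For several inputs, we give a necessary and sufficient half-space condition for the existence of a control set with nonempty interior.
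\end{abstract}

\section{Introduction}

In the model of Baspinar, Sarti and Citti \cite{BSC}, the simple cells of the primary visual cortex $V1$ that share a spatial frequency are parametrized by the solvable group $SE(2)\times S^1$. Da Silva, Kizil and Ayala \cite{DKA} studied one-input linear control systems on this group. Their main theorem is a dichotomy governed by the $2\times2$ matrix $A$ through which the drift acts on translations. Under the Lie algebra rank condition (LARC), there are infinitely many control sets with empty interior if $\det A=0$. If $\det A\neq0$, there is a single control set with nonempty interior, and it is a union of circles. The aim of this paper is to find the form that this dichotomy takes in arbitrary dimension.

The closest earlier results are the following. The group $SE(2)$ was treated in \cite{ADR}. Da Silva, Grama and Robles \cite{DGR} described, case by case, the control sets of one-input systems on the three-dimensional nonnilpotent solvable groups. Controllability on those groups with unbounded controls was characterized in \cite{AD}. In arbitrary dimension, Da Silva \cite{DS25}, extending \cite{DR}, proved that the LARC gives a unique control set with nonempty interior when the generalized kernel of the drift meets the nilradical in a compact subgroup. More recently, he proved that on a solvable group such a control set is unique whenever it exists, and pointed to conditions for existence as a direction for further work \cite{DS26}.

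We give a necessary and sufficient condition for existence, in a setting where the generalized kernel may be as large as the whole group. Let $\n$ be the nilradical, $\tor$ the Lie algebra of the maximal central torus, and $\D$ the derivation of the drift. The hypothesis of \cite{DS25} says that $\D$ is invertible on $\n/\tor$. Besides the LARC, we only assume that
\begin{equation}\tag{H}
\D\ \text{ induces an invertible map on }\ ([\n,\n]+\tor)/\tor .
\end{equation}
For a one-input system on a nonnilpotent group, with control vector $Y$, let $A$ and $B$ be the maps induced by $\D$ and $\ad(Y)$ on $V=\n/([\n,\n]+\tor)$. Take the smallest interval that contains $0$ and the real eigenvalues of $B$ on $V/AV$. Let $\nu$ be the number of eigenvalues of $B$ on $V/AV$, with multiplicity, whose real part lies in that interval. Our main result, Theorem \ref{main}, shows that the dichotomy holds with ``$\nu\le1$'' in place of ``$\det A\ne0$''. In particular, existence does not depend on the size of the control range.

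Controllability does depend on the control range. Theorem \ref{contr} characterizes it for these one-input systems when $[\n,\n]\subset\tor$, including the borderline ranges. For several inputs, still under the LARC and (H), Proposition \ref{loops} gives a necessary and sufficient half-space condition for existence. If the group acts on $V/AV$ diagonalizably over $\mathbb{C}$ and with nonzero weights, Theorem \ref{several} gives a condition on the weights that is sufficient, and that is also necessary for commuting control vectors. Examples show that (H) cannot be dropped from Theorem \ref{main}, and that with two inputs existence can depend on the control range.

Some of our tools are classical. Half-space obstructions for semigroups go back to \cite{BJKS,Law}, and the description of control sets through interior points of a semigroup to \cite{SMT}. Sachkov \cite{Sac} obtained eigenvalue criteria for a related problem, the controllability of single-input invariant systems with unbounded controls. Oscillation of exponential polynomials is used as in \cite{Bra}. Newton polytopes and the arithmetic-geometric mean inequality are used as in the theory of nonnegative forms \cite{Rez}.

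Section 2 contains the definitions and two lemmas on semigroups. Section 3 describes the quotient of the group that carries the obstruction, and introduces $\nu$. Section 4 contains the results on control sets and controllability, and closes with the group of the $V1$ model.

\section{Set up}

Let $G$ be a connected Lie group whose Lie algebra $\g$ consists of the left-invariant vector fields. A vector field $\X$ is \emph{linear} if its flow $\varphi_t$ consists of automorphisms. Its derivation $\D$ is defined by $(d\varphi_t)_e=e^{t\D}$. A \emph{linear control system} (LCS) is
\[
\Sigma_G:\qquad \dot g=\X(g)+\sum_{j=1}^m u_jY^j(g),\qquad Y^j\in\g .
\]
The controls are piecewise constant, with values in a compact convex set $\Omega\subset\R^m$ such that $0\in\inte\Omega$. For $m=1$ we write $Y=Y^1$ and $\Omega=[u^-,u^+]$. The solutions satisfy
\begin{equation}\label{sol}
\Phi(t,gh,u)=\varphi_t(g)\Phi(t,h,u).
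\end{equation}
We write $\Or^+(g)$ for the set of points reachable from $g$, and $\Or^-(g)$ for the set of points from which $g$ is reachable. The \emph{LARC} holds if no proper $\D$-invariant subalgebra contains all the $Y^j$. The quotient by a closed normal $\varphi$-invariant subgroup carries an induced LCS, which inherits the LARC.

\begin{definition}
A control set is a nonempty set $\C\subset G$ that is maximal with these two properties: {\rm(i)} each of its points has a forward trajectory that stays in $\C$; {\rm(ii)} $\C\subset\cl\Or^+(g)$ for all $g\in\C$. The system is controllable if $G$ is a control set.
\end{definition}

We use the following facts from \cite[Section 3.2]{CK}. Distinct control sets are disjoint, and every set satisfying (i) and (ii) lies in a control set. Under the LARC, $\inte\C\subset\Or^+(g)$ for all $g\in\C$, and
\begin{equation}\label{shape}
\C=\cl\Or^+(g)\cap\Or^-(g)\qquad\text{for } g\in\inte\C .
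\end{equation}
By (ii), a continuous function that is nondecreasing along all trajectories is constant on each control set.

Give $\R\times G$ the product $(t,h)(t',h')=(t+t',\varphi_{t'}(h)h')$, and let it act on $G$ from the right by $g\cdot(t,h)=\varphi_t(g)h$. By (\ref{sol}), the set $S$ of pairs $(t,\Phi(t,e,u))$ with $t\ge0$ is a semigroup, and $\Or^+(g)=g\cdot S$. It is the positive orbit of the identity for the system extended by $\dot t=1$. Under the LARC this extended system has full Lie rank. By Krener's theorem \cite[Chapter 3]{Jur}, the identity is then in the closure of $S^\circ=\inte S$, which is a two-sided ideal of $S$. We write $g\to g'$ if $g'\in g\cdot S^\circ$. This relation is open and transitive.

\begin{lemma}\label{arrow}
Under the LARC, two points $g,g'$ (possibly equal) lie in the interior of the same control set if and only if $g\to g'\to g$.
\end{lemma}

\begin{proof}
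Suppose that $g\to g'\to g$. The set $\{h: g\to h\to g\}$ is open, contains $g$ and $g'$, and is a union of periodic trajectories through $g$. Hence it lies in a control set. Conversely, let $g,g'\in\inte\C$. Choose $s\in S^\circ$ with $g\cdot s\in\inte\C$, and steer $g\cdot s$ to $g'$. This gives $g\to g'$, and the same argument gives $g'\to g$.
\end{proof}

Now let $A$ be an endomorphism of a real vector space $V$. Let $V^+,V^0,V^-$ be its unstable, central and stable subspaces, and put $V^{\pm,0}=V^\pm\oplus V^0$. The group $\R\times V$, with product $(t,c)(t',c')=(t+t',e^{t'A}c+c')$, acts on $V$ by $v\cdot(t,c)=e^{tA}v+c$. A \emph{barrier} for a subsemigroup $P$ is a nonzero $p\in V^*$ such that $pA=0$ and $p(c)\ge0$ for all $(t,c)\in P$.

\begin{lemma}\label{affine}
Let $P^\circ$ be a nonempty ideal of $P$ that is open in $\R\times V$. Write $v\to v'$ if $v'\in v\cdot P^\circ$.
\begin{enumerate}
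\item There is $v$ with $v\to v$ if and only if $P$ has no barrier.
\item If $v\to v$, then $v\to v+w$ for all $w\in V^{+,0}$, and $v+w\to v$ for all $w\in V^{-,0}$.
\item If $v\to v$ and $v'\to v'$, then $v\to v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $p\neq0$ and $pA=0$, the map $(t,c)\mapsto p(c)$ is an open homomorphism. If $v\to v$, it vanishes at a point of $P^\circ$, so it takes negative values on $P$.

Conversely, suppose there is no barrier. Each of these homomorphisms is negative at some $s\in P$, hence at $s^ns'\in P^\circ$ for $s'\in P^\circ$ and large $n$. So the image of $P^\circ$ in $V/AV$ is an open semigroup contained in no closed half-space through $0$. Its rational points, with respect to a fixed basis, are dense in it, so their convex hull contains $0$. The coefficients of this convex combination can be taken rational. Clearing denominators, we find $(t,c)\in P^\circ$ with $c\in AV$. After a small change of $t$, the map $\int_0^te^{sA}ds$ is invertible. Then $(I-e^{tA})V=AV$, and $(t,c)$ has a fixed point.

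2. After a translation we may take $v=0$. Then $\{t\}\times U\subset P^\circ$ for some $t>0$ and some ball $U$ centered at $0$; here, as in all our applications, the time coordinate on $P$ is understood to be nonnegative. With $M=e^{tA}$, we have $0\to w$ for every $w$ in the symmetric convex set
\[
\bigcup_{n\ge0}\ \sum_{k=0}^{n}M^k(U\cap V^{+,0}).
\]
If this set were not $V^{+,0}$, a nonzero functional $q$ on $V^{+,0}$ would be bounded on it, and so $\sum_k\|qM^k\|<\infty$. This is impossible, since the eigenvalues of $M$ on $V^{+,0}$ have modulus at least $1$. The second assertion follows in the same way, using $M^{-1}$.

3. Write $v'-v=w+w'$ with $w\in V^{+,0}$ and $w'\in V^-$. By item 2, $v\to v+w=v'-w'\to v'$.
\end{proof}

\section{The solvable group $G$ and its quotient $Q$}

\subsection{Generalities on the nilradical}

From now on $G$ is solvable, with nilradical $N$. Then $[\g,\g]\subset\n$ and $\D\g\subset\n$. Thus $G/N$ is abelian and the drift projects to zero on it. Under the LARC the $Y^j$ span $\g/\n$, so $\Sigma_{G/N}$ is controllable.

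The maximal compact subgroup $T$ of $N$ is a torus, and $N/T$ is simply connected. Since $\mathrm{Aut}(T)$ is discrete, $T$ is central in $G$ and is fixed pointwise by $\varphi_t$. Let
\[
N=N_1\supset N_2\supset\dots\supset N_r=T
\]
be the preimage of the lower central series of $N/T$. These subgroups are closed, normal and $\varphi$-invariant, and the quotients $N_i/N_{i+1}$ are vector groups. Hypothesis (H) says that $\D$ is invertible on $N_i/N_{i+1}$ for all $i\ge2$. We put
\[
Q=G/N_2,\qquad V=N/N_2,\qquad W=V/AV,
\]
where $A$ is the map induced by $\D$ on $V$. Since $[\D,\ad X]=\ad(\D X)$ and $\n$ acts trivially on $V$, the map $A$ commutes with the action of $\g$ on $V$. Hence $\g/\n$ acts on $W$.

\subsection{One-input systems on $Q$}\label{coords}

Suppose that $G$ is not nilpotent, that $m=1$ and that the LARC holds. Then $\g=\R Y\oplus\n$. Let $B$ be the map induced by $\ad Y$ on $V$, let $\xi\in V$ be the class of $\D Y$, and put $\Lambda(\theta)=\int_0^\theta e^{sB}ds$. The space $\R Y+\R[A,B]\xi$ is an invariant subalgebra of the Lie algebra of $Q$, so the LARC gives
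\begin{equation}\label{cyclic}
V=\R[A,B]\,\xi .
\end{equation}

The universal cover of $Q$ is $\widetilde Q=\R\times V$, with product $(\theta,v)(\theta',v')=(\theta+\theta',v+e^{\theta B}v')$ and covering map $(\theta,v)\mapsto v\exp(\theta Y)$. Differentiating $\varphi_t(v\exp\theta Y)=(e^{tA}v)\exp(\theta e^{t\D}Y)$ at $t=0$, we obtain the lifted system
\begin{equation}\label{cascade}
\dot\theta=u,\qquad \dot v=Av+\Lambda(\theta)\xi .
\end{equation}
We identify $W^*$ with $\{p\in V^*:pA=0\}$. For $p\in W^*$,
\begin{equation}\label{fp}
\frac{d}{dt}\,p(v)=f_p(\theta),\qquad\text{where } f_p(\theta):=p(\Lambda(\theta)\xi).
\end{equation}
As in \cite[Proposition 2.11]{DGR}, there is also an associated affine system. Indeed, $x=e^{-\theta B}(Av+\Lambda(\theta)\xi)$ satisfies
\begin{equation}\label{xsys}
\dot x=(A-uB)x+u\xi .
\end{equation}

Both $p(v)$ and $x$ are well defined on $Q$, and hence on $G$. To see this, let $\Gamma$ be the kernel of the covering. The coordinate $\theta$ maps $\Gamma$ bijectively onto the discrete kernel of $\R\to G/N$. A nontrivial element $(\theta_0,v_0)\in\Gamma$ is central and is fixed by the flow, so
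\[
\theta_0\ne0,\qquad e^{\theta_0B}=I,\qquad Bv_0=0,\qquad Av_0+\Lambda(\theta_0)\xi=0 .
\]
It therefore acts by $(\theta,v)\mapsto(\theta+\theta_0,v+v_0)$ and preserves $x$. The last equality and (\ref{cyclic}) give $\Lambda(\theta_0)V\subset AV$. Thus $\theta_0v_0=\Lambda(\theta_0)v_0\in AV$, and $p(v_0)=0$.

\subsection{The index $\nu$}

\begin{definition}
Let $\Delta$ be the convex hull of $0$ and the real eigenvalues of $B$ on $W$. The index $\nu$ is the number of eigenvalues $\beta$ of $B$ on $W$, counted with algebraic multiplicity, such that $\re\beta\in\Delta$.
\end{definition}

We will use the following elementary fact.
\begin{itemize}
\item[(O)] A nonzero real exponential polynomial whose exponents of largest real part are all nonreal takes both signs. The same holds with ``smallest'' in place of ``largest''.
\end{itemize}
Indeed, as $\theta\to+\infty$ such a function equals $\theta^ke^{a\theta}(h(\theta)+o(1))$, where $h$ is a nonzero trigonometric sum of mean zero. By almost periodicity, $\liminf h<0<\limsup h$. For the second assertion, replace $\theta$ by $-\theta$.

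\begin{lemma}\label{index}
If $\nu\le1$, then $f_p$ takes a negative value for each nonzero $p\in W^*$. If $\nu\ge2$, there is $p\in W^*$ with $f_p\ge0$ on $\R$ and $f_p''(0)>0$.
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic polynomial of $B$ on $W$. By (\ref{cyclic}), the class of $\xi$ is cyclic for $B$ on $W$, so $p\mapsto f_p$ is injective. Comparing dimensions, its image is the space of real functions $f$ with $f(0)=0$ and $\chi(d/d\theta)f'=0$.

Let $\nu\le1$ and $f_p\ge0$. Then $\chi$ has at most one real root $\lambda$, which is simple, and the nonreal roots have real parts outside $\Delta$. All real exponents of $f_p$ lie in $\Delta$, so by (O) no nonreal exponent occurs in $f_p$. Thus $f_p'$ is zero or a multiple of $e^{\lambda\theta}$. Since $f_p'(0)=0$, we get $p=0$.

Let $\nu\ge2$. If $\chi$ has two real roots $\lambda,\mu$, counted with multiplicity, take $f(0)=0$ and
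\[
f'(\theta)=\frac{e^{\lambda\theta}-e^{\mu\theta}}{\lambda-\mu}\qquad(\text{or }\theta e^{\lambda\theta}\text{ if }\lambda=\mu).
\]
Then $f'$ has the sign of $\theta$, and $f''(0)=1$. Otherwise, let $\lambda$ be the real root of $\chi$, or $\lambda=0$ if there is none. There is a root $s\lambda+ib$ with $0\le s\le1$ and $b\ne0$. By convexity of the exponential,
\[
f(\theta):=1-s+se^{\lambda\theta}-e^{s\lambda\theta}\cos b\theta\ \ge\ e^{s\lambda\theta}(1-\cos b\theta).
\]
So $f\ge0=f(0)$ and $f''(0)\ge b^2$.
\end{proof}

\section{Control sets and controllability of LCSs on $G$}

\subsection{Lifting control sets}

In this subsection the number of inputs is arbitrary. Item 1 below is known \cite[Proposition 3.1]{DS25}, and so is uniqueness \cite{DS26}. We include short proofs of both.

\begin{lemma}\label{lift}
Assume the LARC. Let $L$ be a closed normal $\varphi$-invariant subgroup, with projection $\pi:G\to G/L$. Suppose that $\Sigma_{G/L}$ has exactly one control set $\C'$ with nonempty interior, and fix $g\in\pi^{-1}(\inte\C')$.
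\begin{enumerate}
\item If $L$ is a torus, then $\pi^{-1}(\C')$ is the only control set of $\Sigma_G$ with nonempty interior.
\item If $L$ is a vector group, then $\Sigma_G$ has at most one control set with nonempty interior. It has one if and only if there is no barrier for
\[
P_g=\{(t,c)\in[0,\infty)\times L:\ \Phi(t,g,u)=cg\ \text{ for some control }u\}.
\]
In particular, it has one if $\D$ is invertible on $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $P_g$ in the same way in both cases. By (\ref{sol}), a control that realizes $(t,c)$ sends $vg$ to $\varphi_t(v)cg$ for all $v\in L$. So $P_g$ is a semigroup, and
\[
P_g^\circ=\{(t,c):(t,\varphi_t(g)^{-1}cg)\in S^\circ\}
\]
is an open ideal of it. This ideal is nonempty: apply an element of $S^\circ$ close to the identity, and then steer the projection back to $\pi(g)$. Moreover, $vg\to v'g$ in $G$ exactly when an element of $P_g^\circ$ sends $v$ to $v'$. Note also that $\pi$ maps the interior of any control set into $\inte\C'$.

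1. Here $\varphi_t$ is the identity on $L$. The image of $P_g^\circ$ in $L$ is a nonempty open subsemigroup of a torus, so it is $L$. By Lemma \ref{arrow}, $Lg$ lies in the interior of one control set. Therefore $\Or^\pm(g)=\pi^{-1}(\Or^\pm(\pi(g)))$, and by (\ref{shape}) this control set is $\pi^{-1}(\C')$. Any control set with nonempty interior meets it, and so equals it.

2. By Lemmas \ref{arrow} and \ref{affine}, it suffices to show that if $g'$ is an interior point of a control set, then the same control set has an interior point in $Lg$. Choose $s_1,s_2\in S$ with $g'\cdot s_1\in Lg$ and $g'\cdot s_1s_2\in Lg'$. In additive notation for $L$, we have $(wg')\cdot s_1s_2=(e^{t\D}w+c)g'$ for some fixed $t$ and $c$. Choose $w\in L^{+,0}$ with $e^{t\D}w+c\in L^-$. Lemma \ref{affine}(2), applied to $P_{g'}$, gives $g'\to wg'$ and $(wg')\cdot s_1s_2\to g'$. Hence $g''=(wg')\cdot s_1\in Lg$ satisfies $g'\to g''\to g'$.
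\end{proof}

\begin{proposition}\label{loops}
Assume the LARC and {\rm(H)}. Then $\Sigma_G$ has a control set with nonempty interior if and only if each nonzero $p\in W^*$ is negative at some point of $V$ reachable from the identity of $Q$. In that case $\Sigma_G$ and $\Sigma_{G/T}$ each have exactly one such control set, and the first is the preimage of the second.
\end{proposition}

\begin{proof}
The system on $Q/V=G/N$ is controllable. By Lemma \ref{lift}(2) with $g=e$, the stated condition is equivalent to the existence of a control set with nonempty interior in $Q$, which is then unique. The condition is therefore necessary. If it holds, (H) and Lemma \ref{lift}(2) give existence and uniqueness successively on $G/N_3,\dots,G/N_r=G/T$. Lemma \ref{lift}(1) finishes the proof.
\end{proof}

We will verify the condition by \emph{waiting}. Suppose that a constant control keeps a point of $G/N$ fixed while $p$ decreases at a constant rate. Steer the projection to that point, stay there for a time $t$, and return. The two transfers change $p$ by an amount independent of $t$, so the total change is negative for large $t$.

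\subsection{The control sets of one-input LCSs}

We come to the main theorem.

\begin{theorem}\label{main}
Let $\Sigma_G$ be a one-input LCS on a connected, solvable, nonnilpotent Lie group. Assume the LARC and {\rm(H)}.
\begin{enumerate}
\item If $\nu\ge2$, then $\Sigma_G$ has a continuum of control sets, and all its control sets have empty interior.
\item If $\nu\le1$, then $\Sigma_G$ has exactly one control set with nonempty interior. It is the preimage of the only control set of $\Sigma_{G/T}$ with nonempty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $p$ as in Lemma \ref{index}, and put $f=f_p$. By (\ref{fp}), $p(v)$ is a submersion on $G$ that is nondecreasing along trajectories. Every control set lies in one of its level sets, and so has empty interior.

The function $p$ may vanish on all equilibria, so a second functional is needed to separate them. If $p=qA^k$ for some $q\in V^*$, then
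\begin{equation}\label{strict}
A^kV\ne A^{k+1}V,
\end{equation}
since otherwise $p(V)=p(AV)=0$. Hence there is a largest $k\ge0$ for which such a $q$ exists.

The vectors $\xi,A\xi,\dots,A^{k-1}\xi$ are linearly independent modulo $A^kV$. Otherwise $A^j\xi\in A^{j+1}V$ for some $j<k$. Then (\ref{cyclic}) gives $A^jV=A^{j+1}V$, which contradicts (\ref{strict}). The equation $p=qA^k$ prescribes $q$ only on $A^kV$, so we may choose $q$ with
\[
q(A^j\xi)=0\qquad(0\le j<k).
\]
By maximality of $k$, the functional $q$ does not factor through $A$. So there is $z\in\ker A$ with $q(z)=1$.

We claim that if $rz\in V$ lies in the closure of the positive orbit of $e$ in $Q$, then $r\ge0$. For $k=0$ this follows from the monotonicity of $p=q$. Let $k\ge1$, so that $p(z)=0$. Take solutions $(\theta_n,v_n)$ of (\ref{cascade}) on $[0,t_n]$ that start at the origin and whose endpoints converge to $(0,rz)$ modulo $\Gamma$. Then
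\[
\int_0^{t_n}f(\theta_n(t))\,dt=p(v_n(t_n))\longrightarrow0 .
\]
The functions $\theta_n$ start at $0$ and have uniformly bounded speed, while $f\ge0$ is positive in a punctured neighborhood of $0$. It follows that $\sup|\theta_n|\to0$. In particular, the endpoints converge to $(0,rz)$ in $\widetilde Q$ itself.

For $j<k$, the function $h_j(\theta)=q(A^j\Lambda(\theta)\xi)$ is $O(\theta^2)$. Since $f''(0)>0$, there is $M$ with $|h_j|\le Mf$ near $0$. Using $qA^{k+1}=0$ and variation of constants, we get for large $n$
\[
q(v_n(t_n))\ \ge\ \int_0^{t_n}\Big(\frac{s^k}{k!}-M\sum_{j<k}\frac{s^j}{j!}\Big)f(\theta_n(t_n-s))\,ds .
\]
The polynomial in parentheses is bounded below on $[0,\infty)$. Hence $r=\lim q(v_n(t_n))\ge0$, as claimed.

The points $rz$ are fixed by the flow of the drift, so by (\ref{sol}) left translation by them preserves trajectories. The claim therefore shows that no two of them lie in the same control set of $\Sigma_Q$. By (H), $z$ has a representative $Z\in\n$ with $\D Z\in\tor$. Then
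\[
\varphi_t(\exp rZ)=\exp(rZ)\exp(rt\,\D Z).
\]
This is an orbit of a translation flow on a torus, so it satisfies (i) and (ii), and it lies in a control set $\C_r$ of $\Sigma_G$. Projecting to $Q$ shows that the sets $\C_r$, $r\in\R$, are pairwise distinct.

2. For each nonzero $p\in W^*$, Lemma \ref{index} gives $\theta$ with $f_p(\theta)<0$. Waiting at this $\theta$ with $u=0$ verifies the condition of Proposition \ref{loops}.
\end{proof}

\begin{remark}\rm
Hypothesis (H) cannot be dropped. Consider the product of the affine group, with coordinates $(\theta,w)$, and the Heisenberg group, with product $(a,b,z)(a',b',z')=(a+a',b+b',z+z'+ab')$. The equations
\[
\dot\theta=u,\quad \dot w=e^\theta-1,\quad \dot a=-a+u,\quad \dot b=b+u,\quad \dot z=ua
\]
define an LCS. The vectors $\D^jY$ span the first four coordinate directions at $e$, and a bracket gives the fifth, so the LARC holds. Here $\dim W=\nu=1$. However, $\frac{d}{dt}(z-a^2/2)=a^2\ge0$, so all control sets have empty interior.
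\end{remark}

\subsection{Controllability of one-input LCSs}

A \emph{joint eigenvalue} of $(A,B)$ is a pair $(\alpha,\beta)\in\mathbb{C}^2$ such that $Av=\alpha v$ and $Bv=\beta v$ for some nonzero $v\in V_{\mathbb{C}}$. We call it \emph{admissible} if $\alpha$ and $\beta$ are not both real and one of the following holds:
\begin{itemize}
\item[(a)] $\re(\alpha-u\beta)=0$ for some $u\in(u^-,u^+)$;
\item[(b)] $\alpha-u\beta=0$ for $u=u^-$ or for $u=u^+$.
\end{itemize}
We begin with the affine system (\ref{xsys}). A matrix is called \emph{stable} if all its eigenvalues have negative real part.

\begin{proposition}\label{dense}
Let $A$ and $B$ commute and satisfy {\rm(\ref{cyclic})}. If $A$ is stable and all joint eigenvalues are admissible, then the positive orbit of $0$ under {\rm(\ref{xsys})} is dense in $V$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the closure of this orbit. It is positively invariant. We argue by induction on $\dim V$, the case $V=0$ being trivial. It suffices to find a coset in $\mathcal R$ of a nonzero subspace $E'$ invariant under $A$ and $B$. Indeed, applying $u=0$ for a long time then gives $E'\subset\mathcal R$. The solution maps are affine and their linear parts preserve $E'$, so $\mathcal R+E'=\mathcal R$. The induction hypothesis for $V/E'$ then gives $\mathcal R=V$.

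By admissibility, $A-uB$ fails to be stable for some $u\in\Omega$. Let $u_*\ne0$ be such a value of least modulus, and put $A_*=A-u_*B$. Then $V=E\oplus F$, where $E\neq0$ is the central subspace of $A_*$ and $F$ is its stable subspace. Both are invariant under $A$ and $B$.

\smallskip
\emph{Case 1: $u_*\in\inte\Omega$.} Put $\dot\sigma=u-u_*$ with $\sigma(0)=0$, and $y=e^{\sigma B}x-\Lambda(\sigma)\xi$. Then $\sigma$ can be moved in both directions, and
\[
\dot y=A_*y+h(\sigma),\qquad h(\sigma)=A_*\Lambda(\sigma)\xi+u_*e^{\sigma B}\xi .
\]
The controls that return $\sigma$ to $0$ act by maps $y\mapsto e^{tA_*}y+c$, and the pairs $(t,c)$ form a semigroup $P$. Since $h'(\sigma)=e^{\sigma B}A\xi$ and $\R[A_*,B]A\xi=V$, the system in the variables $(t,\sigma,y)$ has full Lie rank. Its positive orbit from the origin therefore has interior points. Take an open part of a slice $\sigma=\mathrm{const}$ of this orbit, and return $\sigma$ to $0$ with one fixed control. This shows that the ideal $P^\circ=\inte P$ is nonempty.

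Let $p\ne0$ satisfy $pA_*=0$. Then $p(h(\sigma))=u_*p(e^{\sigma B}\xi)$, and this is not identically zero by (\ref{cyclic}). Its exponents are eigenvalues $\beta$ of $B$ on $V/A_*V$. For each of them $(u_*\beta,\beta)$ is a joint eigenvalue, so $\beta$ is not real. By (O), $p(h(\sigma))<0$ for some $\sigma$. Waiting there shows that $p$ is not a barrier.

By Lemma \ref{affine} for $A_*$, there is $y_0$ with $y_0\to y_0$. Since $A_*$ has no unstable subspace, item 2 of that lemma gives $0\to y_0\to y_0+w$ for all $w\in E$. As $x=y$ when $\sigma=0$, we obtain $y_0+E\subset\mathcal R$.

\smallskip
\emph{Case 2: $u_*\in\partial\Omega$.} For a joint eigenvalue on $E$, the function $u\mapsto\re(\alpha-u\beta)$ vanishes only at $u_*$, so (b) holds at $u_*$. Thus $A_*$ is nilpotent on $E$, and the distinct eigenvalues $\alpha_j$ of $A$ on $E$ are not real. Alternating the controls $0$ and $u_*$, we get
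\begin{equation}\label{bang}
u_*\int_0^b e^{\tau(s)A+sA_*}\xi\,ds\in\mathcal R
\end{equation}
for every nondecreasing step function $\tau:[0,b]\to[0,\infty)$. Here $s$ and $\tau(s)$ are the times still to be spent with $u=u_*$ and with $u=0$. By approximation, (\ref{bang}) holds for all continuous nondecreasing $\tau\ge0$.

We now rescale (\ref{bang}). Let $\xi_j$ be the component of $\xi$ in the generalized $\alpha_j$-eigenspace of $A$ in $E_{\mathbb{C}}$. It is nonzero by (\ref{cyclic}). Let $k_j$ be maximal with $A_*^{k_j}\xi_j\ne0$, and then let $m_j$ be maximal with
\[
e_j:=\frac{(A-\alpha_j)^{m_j}A_*^{k_j}\xi_j}{m_j!\,k_j!}\ne0 .
\]
Then $Ae_j=\alpha_je_j$ and $A_*e_j=0$. For large $t$, let $\ell=\ell(t)$ be the largest number such that all the quantities
\[
c_j(t)=\ell^{\,k_j+1}t^{m_j}e^{\alpha_jt}
\]
have modulus at most $1$. Then $t^{-1}\log\ell\to\kappa:=\min_j(-\re\alpha_j)/(k_j+1)>0$. Along a sequence $t\to\infty$ we have $c_j(t)\to c_j$, with $\max_j|c_j|=1$. If $c_j\neq0$, then $\re\alpha_j=-\kappa(k_j+1)$. Let $J$ be the nonempty set of indices with $c_j\ne0$ and $\im\alpha_j>0$.

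Apply (\ref{bang}) to the function $s\mapsto t+\tau(s/\ell)$ on $[0,\ell b]$. The $F$-component of the integral tends to $0$, because $A$ and $A_*|_F$ are stable. Since $\ell$ grows exponentially in $t$, the $j$-th component is
\[
c_j(t)\Big(e_j\int_0^bs^{k_j}e^{\alpha_j\tau(s)}ds+o(1)\Big).
\]
Passing to the limit and grouping conjugate terms,
\begin{equation}\label{limit}
2u_*\re\sum_{j\in J}c_je_j\int_0^bs^{k_j}e^{\alpha_j\tau(s)}ds\ \in\ \mathcal R .
\end{equation}

Let $\rho:\R\to\R$ have compact support in $[0,\infty)$ and Lipschitz constant at most $1/\kappa$. Take $\tau=0$ on $[0,1]$ and $\tau(e^r)=r/\kappa+\rho(r)$ for $r\ge0$. Put $\omega_j=\im\alpha_j/\kappa>0$. For large $b$, the $j$-th integral in (\ref{limit}) equals
\[
\frac1{k_j+1}+\frac{b^{i\omega_j}-1}{i\omega_j}+I_j(\rho),\qquad
I_j(\rho)=\int_0^\infty e^{i\omega_jr}\big(e^{\alpha_j\rho(r)}-1\big)dr .
\]
The middle terms all tend to $0$ along a suitable sequence $b\to\infty$. It remains to prove that the closure $\mathcal I$ of the set of vectors $(I_j(\rho))_{j\in J}$ is $\mathbb{C}^J$. Then $\mathcal R$ contains the nonzero invariant subspace $E'=\re\sum_{j\in J}\mathbb{C}e_j$.

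Translating $\rho$ to the right by $r$ multiplies $I(\rho)$ by $\gamma_r=\mathrm{diag}(e^{i\omega_jr})$. So $\mathcal I$ is invariant under the torus $K=\cl\{\gamma_r:r\ge0\}$. Using $\rho_1+\rho_2(\cdot-r)$, with $r$ large and $\gamma_r$ close to the identity, we see that $\mathcal I$ is closed under addition. Choose $\gamma\in K$ of finite order $n$ with no diagonal entry equal to $1$. Then $-z=\gamma z+\dots+\gamma^{n-1}z$ for all $z$, so $\mathcal I$ is a group. The paths $\varepsilon\mapsto I(\varepsilon\rho)$, $0\le\varepsilon\le1$, show that it is connected. Hence it is a real subspace.

Suppose that $z\mapsto\re\sum a_jz_j$ vanishes on $\mathcal I$. Expanding $I(\varepsilon\rho)$ in powers of $\varepsilon$ gives
\[
\int_0^\infty\rho(r)^n\,\re\sum_{j\in J}a_j\alpha_j^ne^{i\omega_jr}\,dr=0\qquad(n\ge1).
\]
Taking $\rho\ge0$ supported near $0$, we get $\sum_j(a_j\alpha_j^n+\bar a_j\bar\alpha_j^n)=0$ for all $n\ge1$. The numbers $\alpha_j,\bar\alpha_j$ are distinct and nonzero, so all $a_j$ vanish by Vandermonde's determinant. Thus $\mathcal I=\mathbb{C}^J$.
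\end{proof}

\begin{theorem}\label{contr}
Let $G$ be connected, solvable and nonnilpotent, with $[\n,\n]\subset\tor$. A one-input LCS on $G$ that satisfies the LARC is controllable if and only if $\nu\le1$ and every joint eigenvalue $(\alpha,\beta)$ of $(A,B)$ with $\re\alpha\ne0$ is admissible.
\end{theorem}

\begin{proof}
Here (H) holds and $Q=G/T$. Time reversal replaces $(A,B)$ by $(-A,-B)$ and keeps $\Omega$. It preserves both controllability and the stated conditions.

Suppose the system is controllable. Then $\nu\le1$ by Theorem \ref{main}. Assume that a joint eigenvalue $(\alpha,\beta)$ with $\re\alpha\ne0$ is not admissible. By time reversal we may take $\re\alpha<0$. Choose a nonzero complex functional $\psi$ with $\psi A=\alpha\psi$ and $\psi B=\beta\psi$, and take it real if $\alpha$ and $\beta$ are real. By (\ref{cyclic}) we can normalize $\psi(\xi)=1$. The function $z=\psi(x)$ is unbounded on $G$, and
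\[
\dot z=(\alpha-u\beta)z+u .
\]
Each of the three possible cases contradicts controllability.
\begin{itemize}
\item If $\alpha,\beta$ are real and $\beta\ne0$, then $z$ maps $G$ onto $\R$, and $\dot z=\alpha/\beta\neq0$ at $z=1/\beta$ for every $u$. This level is crossed in one direction only.
\item If $\re(\alpha-u\beta)<0$ on $\Omega$, then $z$ is bounded on $\Or^+(e)$.
\item Otherwise there is an endpoint $u_*$ of $\Omega$ with $\alpha-u_*\beta\neq0$ and $\re(\alpha-u\beta)=-c|u-u_*|$ on $\Omega$, where $c>0$. Put $z_*=-u_*/(\alpha-u_*\beta)$ and $y=z-z_*$. Then $\dot y=(\alpha-u\beta)y+(u-u_*)(1-\beta z_*)$, and
\[
\tfrac12\tfrac{d}{dt}|y|^2\le|u-u_*|\big(-c|y|^2+|1-\beta z_*|\,|y|\big).
\]
Again $z$ is bounded on $\Or^+(e)$.
\end{itemize}

Conversely, assume the conditions. By Lemma \ref{lift}(1), it is enough to prove controllability on $Q$, and hence it is enough to prove it on $\widetilde Q$. By Lemmas \ref{index} and \ref{lift}(2), as in the proof of Theorem \ref{main}(2), there is $g\in\widetilde Q$ with $g\to g$. Lemma \ref{affine}(2) gives $V^{+,0}g\subset\Or^+(g)$. By (\ref{sol}), $\Or^+(g)$ is then invariant under the normal subgroup $V^{+,0}$.

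On $\widetilde Q/V^{+,0}$ the map induced by $A$ is stable, and $(\theta,x)$ are global coordinates. From any point we can steer $\theta$ to any value, and then let $x\to0$ with $u=0$. So the closure of every positive orbit contains $\R\times\{0\}$. By Proposition \ref{dense}, it is the whole quotient. Hence $\Or^+(g)$ is dense in $\widetilde Q$, and by time reversal so is $\Or^-(g)$. Since all positive orbits have interior points, $\Or^-(g)=\widetilde Q$. Now (\ref{shape}) gives controllability.
\end{proof}

\begin{remark}\rm
Let $G=\R\ltimes\R^3$, let $B$ have eigenvalues $1$ and $a\pm i$, and take $A=0$ and $\xi$ cyclic for $B$. The generalized kernel of the drift is all of $G$, so \cite{DS25} does not apply. By Theorems \ref{main} and \ref{contr}, the system is controllable if $a\notin[0,1]$. If $a\in[0,1]$, it has a continuum of control sets, all with empty interior.
\end{remark}

\subsection{LCSs with several inputs}

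Suppose that $\g/\n$ acts diagonalizably on $W_{\mathbb{C}}$, with nonzero weights. Let $\Xi$ consist of these weights together with $0$. We say that $\Xi$ is \emph{in convex position} if there is no $\mu\in\Xi$ for which $\re\mu$ lies in the convex hull of the real elements of $\Xi\setminus\{\mu\}$.

\begin{theorem}\label{several}
Let $\Sigma_G$ be an LCS with any number of inputs on a connected solvable Lie group. Assume the LARC, {\rm(H)}, and that $\g/\n$ acts diagonalizably on $W_{\mathbb{C}}$ with nonzero weights.
\begin{enumerate}
\item If $\Xi$ is in convex position, there is exactly one control set with nonempty interior.
\item If $\Xi$ is not in convex position and the $Y^j$ commute, there is none.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on $Q/AV$, and write $B_X$ for the action of $X$ on $W$. Choose $X_0$ in the span of the $Y^j$ with $B_{X_0}$ invertible. Its centralizer $\mathfrak a$ is an abelian complement to $W$. From $\D[X,X_0]=0$ we get $\D X=B_X\zeta$ for $X\in\mathfrak a$, where $\zeta=B_{X_0}^{-1}\D X_0$. Write $Y^j=a_j+\eta_j\in\mathfrak a\oplus W$. On the universal cover $\mathfrak a\times W$, the system is
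\begin{equation}\label{multi}
\dot\theta=\sum_j u_ja_j,\qquad \dot w=(e^{B_\theta}-I)\zeta+e^{B_\theta}\sum_j u_j\eta_j .
\end{equation}
Central elements have $w=0$ and $e^{B_\theta}=I$, so $w$ is well defined on $G$. For $p\in W^*$, put
\[
f(\theta)=p\big((e^{B_\theta}-I)\zeta\big)=\sum_{\lambda\in\Xi}c_\lambda e^{\lambda(\theta)} .
\]

1. Suppose that $p\neq0$ violates the condition of Proposition \ref{loops}. Waiting with $u=0$ shows that $f\ge0$. Assume that $f\not\equiv0$, and let $\Pi$ be the convex hull of $\{\re\lambda:c_\lambda\ne0\}$. Given a vertex $\kappa$ of $\Pi$, choose $\theta$ that exposes it and on which distinct imaginary parts of elements of $\Xi$ take distinct values. As $r\to+\infty$, the function $e^{-r\kappa(\theta)}f(r\theta)$ differs by $o(1)$ from a nonzero trigonometric sum. That sum is nonnegative by almost periodicity, so its mean is positive. Thus $\kappa\in\Xi$ and $c_\kappa>0$.

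By convex position, every $\lambda$ with $c_\lambda\ne0$ is one of these vertices. This gives $f(0)>0$, which is false. Hence $f\equiv0$, and the equations for $\theta$ and $p(w)$ have no drift. If $u$ on $[0,t]$ produces a loop in $G/N$, then for small $\varepsilon>0$ the control $s\mapsto-\varepsilon u(t-\varepsilon s)$ retraces this loop and reverses the change of $p(w)$. So $p$ vanishes at all reachable points of $V$. This is impossible, because $P_e^\circ$ is open and nonempty.

2. The $Y^j$ commute with $X_0$, so all $\eta_j$ vanish. By the LARC, $\zeta$ generates the module $W$. For each weight $\lambda$ there is therefore a $\lambda$-eigenfunctional with value $1$ at $\zeta$, and so $\re(e^\lambda-1)$ is one of the functions $f$. Choose $\mu\in\Xi$ and a convex combination $\re\mu=\sum s_i\lambda_i$ of real elements $\lambda_i\in\Xi\setminus\{\mu\}$. Then
\[
f=\sum_i s_ie^{\lambda_i}-\re e^{\mu}
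\]
arises from some $p\ne0$, and it is nonnegative by convexity of the exponential. The submersion $p(w)$ is thus nondecreasing along all trajectories.
\end{proof}

\begin{remark}\rm
For noncommuting inputs, no criterion independent of $\Omega$ is possible in general. On $\R\ltimes\R^3$, consider the LCS
\[
\dot\theta=u_1,\qquad \dot w_j=(1+u_2)e^{j\theta}-1\quad(j=1,2,3),\qquad\Omega=[-r,r]^2 .
\]
It satisfies the LARC and (H). If $r\le1$, then $w_1-2w_2+w_3$ has derivative $(1+u_2)e^\theta(1-e^\theta)^2\ge0$, and all control sets have empty interior. Let $r>1$, suppose that $p$ violates the condition of Proposition \ref{loops}, and put $h(\theta)=\sum p_je^{j\theta}$. Waiting with $u_1=0$ gives $(1+u_2)h(\theta)\ge h(0)$ for all $\theta$ and all $|u_2|\le r$. Taking $\theta=0$ gives $h(0)=0$. Since $1+u_2$ takes both signs, $h\equiv0$ and $p=0$. So a control set with nonempty interior exists exactly when $r>1$.
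\end{remark}

\subsection{The group of the $V1$ model}

One point in \cite{DKA} needs care. The phase equation considered there is $\dot\phi=a\theta+u\beta$, and for $a\ne0$ it requires $\theta$ to be a real variable. In fact, the abelianization of $SE(2)\times S^1$ is a two-dimensional torus, on which every linear vector field vanishes. So the LARC on that group needs at least two inputs.

We therefore read the one-input equations of \cite{DKA} on $\widetilde{SE(2)}\times S^1$, where the tilde denotes the universal cover. There $T=S^1$ and $V=\R^2$, the map $B$ is a nonzero infinitesimal rotation, and $A$ is zero or invertible. Thus $\nu=2$ if $\det A=0$, and $\nu=0$ otherwise. Theorem \ref{main} gives the dichotomy of \cite{DKA}. Theorem \ref{contr} gives their controllability condition, $\det A\ne0$ and $\mathrm{tr}\,A=0$.

On the cortical group itself, we obtain the following statement for any number of inputs.

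\begin{corollary}
Let an LCS on $SE(2)\times S^1$ satisfy the LARC, and let $d$ be the dimension of the span of the projections of the $Y^j$ to $\mathfrak{se}(2)$. If $\det A=0$ and $d=1$, there is a continuum of control sets, all with empty interior. In all other cases there is exactly one control set with nonempty interior, and it has the form $\C_{SE(2)}\times S^1$.
\end{corollary}

\begin{proof}
If $\det A\ne0$, then $W=0$ and Proposition \ref{loops} applies. Otherwise $A=0$. If $d=1$, the projection to $Q=SE(2)$ is a one-input system with $\nu=2$, and the proof of Theorem \ref{main}(1) applies unchanged.

If $d\ge2$, there are control values $\pm u\in\Omega$ for which $\sum u_jY^j$ projects to a nonzero translation $\eta$. By (\ref{multi}), waiting with these values gives the velocities $-\zeta+R(\theta)(\zeta\pm\eta)$, where $R(\theta)$ is the rotation by $\theta$. For at least one sign, $|\zeta\pm\eta|>|\zeta|$, and the corresponding circle of velocities surrounds the origin. Every nonzero $p$ is negative somewhere on it, so Proposition \ref{loops} applies.
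\end{proof}

Thus, in the cortical model, the obstruction caused by a singular $A$ disappears as soon as two independent inputs act on position and orientation.

\end{document}
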